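# Eliciting Preferences from Users at Least as Accurate as Plackett–Luce: Minimax Regret and a Threshold at Ten Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In elicitation by choice queries, a system repeatedly shows a few products to a user with an unknown linear utility and observes her pick. The Choice Perceptron has an $O(1/\sqrt T)$ bound on its average regret for all *reasonable* users, with constants that depend on the query strategy. We show that no strategy, and no other algorithm, attains this rate in general. This holds even for reasonable users who answer every query at least as accurately as the Plackett–Luce model.

For such users we find the minimax rate in every dimension. Fix the number $d\ge2$ of features and the maximum query size $k\ge2$, and assume bounded features and weights and no contexts. Up to logarithmic factors, the optimal average regret is $T^{-1/2}$ for $d\le10$ and $T^{-(d+2)/(3d-6)}$ for $d\ge11$. A space with $O(\log(kT))$ Boolean attributes already forces regret $T^{-1/3}/16$. The matching algorithms ask pairwise queries and assume only that the user's advantage over a coin flip is at least a known constant times the utility gap. They are not computationally efficient.

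## Introduction

A constructive recommender searches a large space of configurations for one that suits its user. With *choice queries*, it proposes a small set of configurations and learns which one she selects. The set is both a question and a recommendation, and its regret is the utility lost by its best member.

Dragone, Teso and Passerini (2018) introduced the Choice Perceptron for this task. Their analysis needs no parametric response model. It requires only that the user be *reasonable*, meaning that better products are chosen more often. With features and weights in the unit ball, their bound on the expected average regret is at most

$$
\frac{\sqrt{2\beta/\eta+4}}{\alpha\sqrt T}+\frac{2M}{T}.\tag{1}
$$

Here $\eta$ is the step size, $\alpha$ and $\beta$ measure the informativeness and affirmativeness of the queries, and $M$ counts uninformative iterations. They propose a heuristic to control these quantities and leave better strategies to future work.

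How much can a better strategy achieve? Some signal must be assumed, because a reasonable user may answer almost uniformly. The natural benchmark is the Plackett–Luce user of their experiments, for whom the rate $1/\sqrt T$ is attainable up to logarithms. One would expect the same for users who are at least as accurate on every query. We show that this is true exactly when there are at most ten features.

First, we prove a lower bound for all algorithms. Define

$$
e(d)=\begin{cases}\dfrac12,&2\le d\le10,\\[6pt]\dfrac{d+2}{3(d-2)},&d\ge11.\end{cases}
$$

For fixed $d$ and $k$, the worst-case average regret is $\Omega(T^{-e(d)})$. The exponent is $13/27$ at $d=11$ and decreases to $1/3$. The hard users follow the Plackett–Luce model, except that they are more reluctant to pick a product worse than a default one.

Second, we give a Boolean space on which the limiting exponent $1/3$ is reached with logarithmically many attributes. It follows that the quantities in (1) must degrade polynomially in $T$, whatever the query strategy.

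Third, for problems without contexts, we give a pairwise strategy that matches $T^{-e(d)}$ up to logarithms in every fixed dimension. This result concerns the interaction with the user and places no limit on computation.

## Related work

The analysis of the Choice Perceptron builds on Coactive Learning (Shivaswamy and Joachims 2015). For pairs, its performance measure is called *weak regret* in the dueling bandit literature. Chen and Frazier (2017) bound cumulative weak regret independently of $T$ on finite catalogues, with constants depending on the catalogue size and the choice probabilities.

For linear utilities and a known response model such as Bradley–Terry, cumulative regret $\tilde O(d\sqrt T)$ is attainable (Saha 2021; Bengs, Saha and Hüllermeier 2022; Li, Zhao and Gu 2024). Ben Yahmed, Abeille and Calauzènes (2026) remove the curvature of the logistic function from the leading term. The lower bounds in this line of work, including the weak-regret bound of Bengs et al., grow as $\sqrt T$. We show that this rate does not survive when the model is only a lower bound on the user's accuracy.

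Cumulative regret $T^{2/3}$ is characteristic of partial monitoring problems in which the informative actions are costly (Bartók et al. 2014), and our lower bound uses that mechanism. Utility-based dueling with a linear link belongs instead to the easy class (Gajane and Urvoy 2015). The rate $T^{2/3}$ also occurs in single-index bandits whose link need not be monotone (Dey, Bhore and Ghosh 2026). That apparently helpful changes can make inference harder is known from semi-random models (Moitra, Perry and Wein 2016). We are not aware of an earlier occurrence of the exponent $e(d)$ or of its threshold.

Our accuracy assumption is a case of the comparison oracle of Jamieson, Nowak and Recht (2012). Our strategy uses two existing tools. One is the inference argument of Kane et al. (2017), adapted to optimization by Cohen-Addad et al. (2025); Lemma 5 is a noise-tolerant version of it. The other is the polytope approximation theorem of Dudley (1974). We apply it locally, on pieces that play the role of Macbeath regions (see Arya, da Fonseca and Mount 2017).

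## The elicitation protocol

We identify products with their feature vectors. The space $\mathcal Y$ is a known compact subset of the Euclidean unit ball of $\mathbb R^d$. The utility is $u^*(y)=\langle w^*,y\rangle$, with $w^*$ unknown and $\|w^*\|\le1$.

At each iteration $t\le T$, a possibly randomized algorithm shows a nonempty set $\mathcal Q^t\subseteq\mathcal Y$ of at most $k$ products. The user draws her choice $\bar y^t$ afresh from a distribution $P(\cdot\mid\mathcal Q^t)$, which the algorithm does not know. The average regret is

$$
\mathrm{REG}^T=\frac1T\sum_{t=1}^T\Big(\max_{y\in\mathcal Y}u^*(y)-\max_{y\in\mathcal Q^t}u^*(y)\Big).
$$

Throughout, $d,k,T\ge2$ and the horizon $T$ is known. There are no contexts, so our lower bounds also hold in the more general contextual setting.

The user is *reasonable* if, for all $y,y'\in\mathcal Q$, we have $P(y\mid\mathcal Q)\ge P(y'\mid\mathcal Q)$ exactly when $u^*(y)\ge u^*(y')$. We use a broad class of users for the upper bounds and a narrow one for the lower bounds.

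**Definition 1.** A user is *$c$-discerning* if, for all distinct $y,y'$ with $u^*(y)\ge u^*(y')$,

$$
P(y\mid\{y,y'\})\ge\tfrac12+c\,\big(u^*(y)-u^*(y')\big).
$$

**Definition 2.** A user is *sharpened* if $P(y\mid\mathcal Q)\propto\exp\big(g(u^*(y))\big)$ for a function $g$ such that $g(a)-a$ is non-decreasing.

The choice $g(a)=a$ is the Plackett–Luce user. Recall that the *utility gain* of a Choice Perceptron update is the utility of the chosen product minus the mean utility of the rejected ones.

**Lemma 1.** *A sharpened user is reasonable and $\frac16$-discerning. On every set of at least two products, her expected utility gain is at least that of the Plackett–Luce user with the same weights.*

*Proof.* She is reasonable because $g$ is strictly increasing. On a pair with utility gap $x\in[0,2]$, she picks the better product with probability at least $\sigma(x)=1/(1+e^{-x})$. Since $\sigma$ is concave on $[0,2]$ and $\sigma(2)>5/6$, we have $\sigma(x)\ge\frac12+\frac x6$.

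Her choice distribution is the Plackett–Luce distribution reweighted by $e^{g(u^*)-u^*}$, a non-decreasing function of $u^*$. By the weighted Chebyshev sum inequality, this reweighting cannot lower the expected utility of the choice. For a fixed set, the gain is an increasing affine function of that utility. ∎

## Theoretical Analysis

The hard spaces consist of a default product and many customized ones. For a compact set $\Theta$ of unit vectors in $\mathbb R^{d-1}$, let

$$
\mathcal Y_\Theta=\{0\}\cup\{y_\theta:\theta\in\Theta\},\qquad y_\theta=\tfrac12(-1,\theta).
$$

A user who reliably rejects products worse than the default reveals almost nothing about how they compare with each other while the default is on display. To learn this, the algorithm has to withhold the default, which is costly if the default is the best product.

**Lemma 2.** *Let $\rho\in[1/T,1/2]$. Suppose a distribution $\mu$ on $\Theta$ satisfies*

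$$
\mu\{\tau:\langle\tau,\theta\rangle\ge1-\rho\}\le\frac1{4kT}\qquad\text{for all }\theta\in\Theta.\tag{2}
$$

*Then for every algorithm on $\mathcal Y_\Theta$ there is a sharpened user with $\mathbb E[\mathrm{REG}^T]\ge\frac1{10}\rho^{2/3}T^{-1/3}$.*

*Proof.* Put $J=\ln(kT)>\frac12$. The *null user* has

$$
w_0=(1,0,\dots,0),\qquad g_0(a)=a-(J-\tfrac12)\,\mathbf 1[a<0].
$$

Her log-weights are $0$ for the default and $-J$ for every other product. Let $N$ be the expected number of query sets that omit the default when the algorithm faces her. Her expected cumulative regret is $N/2$.

Set $r=1/(2\sqrt{N+1})\le\frac12$. For $\tau\in\Theta$, *user $\tau$* has

$$
w_\tau=r(1-\rho,\tau),\qquad g(a)=a-J\,\mathbf 1[a<0].
$$

All these users are sharpened and have weights in the unit ball. User $\tau$ has utilities $u_\tau(0)=0$ and

$$
u_\tau(y_\theta)=\tfrac r2\big(\langle\tau,\theta\rangle-1+\rho\big),
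$$

so her optimum is $r\rho/2$. Call $y_\theta$ a *hit* for $\tau$ if $\langle\tau,\theta\rangle\ge1-\rho$. Customized products that are not hits have utility in $[-r,0)$.

Suppose $\mathcal Q$ contains no hit. Then $P_\tau(y\mid\mathcal Q)\propto P_0(y\mid\mathcal Q)\,e^{u_\tau(y)}$. Writing $X=u_\tau(\bar y)\in[-r,0]$,

$$
\begin{aligned}
\mathrm{KL}\big(P_0(\cdot\mid\mathcal Q)\,\|\,P_\tau(\cdot\mid\mathcal Q)\big)
&=\ln\mathbb E_0[e^X]-\mathbb E_0[X]\\
&\le\mathbb E_0[e^X-1-X]\le\frac{r^2}2\,P_0(\bar y\ne0\mid\mathcal Q).
\end{aligned}
$$

If $0\in\mathcal Q$, the last probability is at most $ke^{-J}=1/T$.

Let $E_\tau$ be the event that a hit for $\tau$ is shown within $T$ iterations. Consider an auxiliary responder who follows user $\tau$ on sets without a hit and the null user on all other sets. The event $E_\tau$ has the same probability under this responder as under user $\tau$, because the two agree until a hit is shown. By the chain rule, the divergence of the null interaction from the auxiliary interaction is at most $r^2(N+1)/2=1/8$. Pinsker's inequality gives

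$$
\mathbb P_\tau(E_\tau)\le\mathbb P_0(E_\tau)+\tfrac14.
$$

At most $kT$ products are shown, and the null interaction does not depend on $\tau$. By (2), the $\mu$-average of $\mathbb P_0(E_\tau)$ is at most $1/4$. Hence some $\tau$ has $\mathbb P_\tau(E_\tau)\le1/2$. Outside $E_\tau$ every iteration costs at least $r\rho/2$, so this user has expected cumulative regret at least

$$
\frac{Tr\rho}4=\frac{T\rho}{8\sqrt{N+1}}.\tag{3}
$$

Let $x=(T\rho)^{2/3}\ge1$. If $N\ge x/5$, the null user has cumulative regret at least $x/10$. Otherwise $N+1\le1.2x$, and (3) is at least $x/(8\sqrt{1.2})>x/10$. Dividing by $T$ proves the claim. ∎

**Theorem 3.** *In each case below there is a space with $d$ features on which every algorithm, using sets of at most $k$ products, suffers the stated regret against some sharpened user.*

1. *If $d\ge11$ and $T\ge2k$, then $\mathbb E[\mathrm{REG}^T]\ge\frac1{16}(2k)^{-4/(3d-6)}\,T^{-e(d)}$. The space depends only on $d$.*
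2. *If $d\ge1+8\ln(4kT)$, then $\mathbb E[\mathrm{REG}^T]\ge\frac1{16}T^{-1/3}$. The space has $d$ Boolean attributes, linear features and $d-1$ implication constraints.*
3. *If $d\ge2$, then $\mathbb E[\mathrm{REG}^T]\ge1/(8k^2\sqrt T)$.*

*Proof.* (1) Let $\Theta$ be the whole unit sphere of $\mathbb R^{d-1}$ and let $\mu$ be uniform. The variable $1-\langle\tau,\theta\rangle^2$ has law $\mathrm{Beta}(a,\frac12)$ with $a=(d-2)/2$. Its distribution function at $x\in[0,1]$ is at most $x^a$, because

$$
\int_0^xt^{a-1}(1-t)^{-1/2}dt=x^a\int_0^1v^{a-1}(1-xv)^{-1/2}dv\le x^a\int_0^1v^{a-1}(1-v)^{-1/2}dv.
$$

By symmetry, the cap in (2) has measure at most $\frac12(2\rho)^a$. So (2) holds with $\rho=\frac12(2kT)^{-2/(d-2)}$. Since $T\ge2k\ge4$ and $d\ge11$, we have $T\rho\ge\frac12T^{5/9}\ge1$. The bound follows from Lemma 2, using $2^{-2/3}/10>1/16$ and $\frac13+\frac4{3(d-2)}=e(d)$.

(2) Take Boolean attributes $z,x_1,\dots,x_{d-1}$, constraints $x_i\le z$, and features

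$$
\frac12\Big(-z,\ \frac{2x_1-z}{\sqrt{d-1}},\dots,\frac{2x_{d-1}-z}{\sqrt{d-1}}\Big).
$$

This is $\mathcal Y_\Theta$ for $\Theta=\{\pm(d-1)^{-1/2}\}^{d-1}$. For uniform $\mu$ and $\rho=\frac12$, Hoeffding's inequality bounds the left side of (2) by $e^{-(d-1)/8}\le1/(4kT)$. Apply Lemma 2.

(3) This is the standard testing argument, included for completeness. Let $y_1,\dots,y_{4k}$ be the vertices of a regular polygon on a unit circle. Consider the Plackett–Luce users with weights $0$ and $ry_j$, where $r=1/(2\sqrt T)$.

Under weights $0$, some $y_j$ is shown in an expected fraction at most $1/4$ of the iterations. By Hoeffding's lemma, each query contributes at most $r^2/2$ to the divergence between weights $0$ and $ry_j$. By Pinsker's inequality, the expected fraction under $ry_j$ is then at most $1/2$. Every set that omits $y_j$ costs at least $r(1-\cos\frac\pi{2k})\ge r/(2k^2)$. ∎

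Part (1) also holds on a finite space that depends on $k$ and $T$. Take for $\Theta$ a maximal set of unit vectors with pairwise inner products below $1-\rho$. Its caps cover the sphere, so $|\Theta|\ge4kT$, and the uniform distribution on $\Theta$ satisfies (2).

Theorem 3 does not contradict (1). It limits the values that the quantities in (1) can take.

**Corollary 4.** *Run the Choice Perceptron with any query strategy on the space of Theorem 3(2). For some sharpened user, any $\alpha,\beta,M$ for which (1) bounds the expected average regret satisfy*

$$
M\ge T^{2/3}/64\qquad\text{or}\qquad\alpha\le32\sqrt{2\beta/\eta+4}\;T^{-1/6}.
$$

*Proof.* One of the two terms of (1) must be at least $T^{-1/3}/32$. ∎

## Query selection strategy

We now match these lower bounds for all $c$-discerning users, where $c\in(0,\frac16]$ is known. The notation $\tilde O$ hides constants depending on $d$ and $c$, and a factor $(\log T)^{O(d)}$.

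The strategy keeps an incumbent product and a list of challengers. Comparing a challenger with the incumbent costs little regret, but may only rule out that one challenger. Comparing challengers with each other can be costly, but lets us shorten the whole list. We alternate between the two.

We first replace $\mathcal Y$ by a maximal $1/T$-separated subset. This leaves at most $(3T)^d$ products and changes the average regret by at most $1/T$.

**Duels.** The procedure $\mathrm{Duel}(y,y',s)$ shows $\{y,y'\}$ for $\lceil4c^{-2}s^{-2}\ln(2T)\rceil$ iterations. A product *beats* the other if it is chosen with frequency at least $\frac12+\frac{cs}2$. The duel is *accurate* if the frequencies differ from the choice probabilities by less than $cs/2$. In an accurate duel,

$$
u^*(y)-u^*(y')\ge s\ \Longrightarrow\ y\text{ beats }y'\ \Longrightarrow\ u^*(y)>u^*(y').\tag{4}
$$

By Hoeffding's inequality, a duel is inaccurate with probability at most $T^{-2}$. For the analysis, we let the algorithm finish its schedule of duels even after iteration $T$, and we evaluate duels that start after $T$ with exact probabilities. This can only add regret. All duels are then accurate with probability at least $1-1/T$.

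The procedure $\mathrm{Pick}(S,s)$ duels all pairs in $S$ at tolerance $s$ and returns an unbeaten product. By (4), one exists, and it is within $s$ of the best product in $S$.

**Sieving.** Let $n$ be the least positive integer with $2^n>(4ndT+1)^d$, so that $n=O(d\log(dT))$. For a tolerance $s\in[1/T,2]$ and a set $G$ of vectors, define

$$
W(G)=\{w\in[-1,1]^d:\langle w,v\rangle\ge-s\ \text{ for all }v\in G\}.
$$

A product $y$ is *covered* by $(S,G)$ if some $z\in S$ satisfies $\langle w,y-z\rangle\le4ns$ for all $w\in W(G)$. Enlarging $S$ or $G$ preserves coverage.

The procedure $\mathrm{Sieve}(B,s)$ starts with $S=G=\emptyset$. While $B$ has uncovered products, and for at most $I=\lceil\log_2((3T)^dT^2)\rceil$ steps, it does the following:

1. Draw $4n$ uncovered products of $B$ independently and uniformly, and add them to $S$.
2. Duel all distinct pairs among them at tolerance $s$.
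3. For each ordered pair $(z,z')$ among them, add $z-z'$ to $G$ unless $z'$ beats $z$.

**Lemma 5.** *If its duels are accurate, $\mathrm{Sieve}(B,s)$ returns $(S,G)$ with $w^*\in W(G)$. The probability that its duels are accurate and some product of $B$ remains uncovered is at most $T^{-2}$.*

*Proof.* The first claim follows from the first implication in (4). Call a difference $z-z'$ *true* if $u^*(z)\ge u^*(z')$. By the second implication, accurate duels record all true differences within a sample.

We show that, among any $2n$ products, one is covered by the others together with the true differences between those others. Order them so that $u^*(z_1)\ge\dots\ge u^*(z_{2n})$, allowing repetitions, and put $v_i=z_i-z_{i+1}$.

The $2^n$ subset sums of $v_1,v_3,\dots,v_{2n-1}$ lie in $[-2n,2n]^d$. By the choice of $n$, two of them lie in a common cube of side $1/(dT)$. Let $j$ be the largest index at which the two subsets differ. Then

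$$
v_j=\sum_{i<j}\sigma_iv_i+\zeta,\qquad\sigma_i\in\{-1,0,1\},\quad\|\zeta\|_1\le1/T\le s.
$$

Consequently $z_1-z_{j+1}=\sum_{i<j}(1+\sigma_i)v_i+\zeta$. If $w\in[-1,1]^d$ and $\langle w,v_i\rangle\ge-s$ for all $i<j$, this gives

$$
\langle w,z_{j+1}-z_1\rangle\le(2j-1)s\le4ns.
$$

The differences used involve only $z_1,\dots,z_j$, as required.

Among $4n+1$ independent draws, at most $2n-1$ therefore fail to be covered by the other draws and their true differences. By exchangeability, the last draw fails with probability less than $1/2$. So the true differences in a sample of size $4n$ cover, in expectation, at least half of the uncovered products.

Let $Z_i$ be the number of uncovered products after step $i$, set to zero if some duel so far was inaccurate. We have shown that $\mathbb E[Z_i]\le\frac12\mathbb E[Z_{i-1}]$. Hence $\mathbb E[Z_I]\le(3T)^d2^{-I}\le T^{-2}$. ∎

**Thinning.** For an incumbent $b$, the improvement available in a list $B$ under weights $w$ is

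$$
f_B(w)=\max_{y\in B}\langle w,y-b\rangle.
$$

This function is convex and positively homogeneous. The next lemma shortens $B$ without asking any query. The number of products kept depends on the ratio between a bound $F$ on the improvement and the target accuracy $\varepsilon$.

We use Dudley's theorem in the following form. Let $K$ be a nonempty compact convex subset of a unit ball in $\mathbb R^q$, and let $\delta\in(0,1]$. Then there are $O_q(\delta^{-(q-1)/2})$ closed halfspaces whose intersection contains $K$ and lies within distance $\delta$ of $K$.

**Lemma 6.** *Let $1/T\le\varepsilon\le s\le2$, $F\ge\varepsilon$ and $\xi\in(0,1)$. Let $G$ consist of $m$ vectors of norm at most $2$, and suppose $f_B\le F$ on $W(G)$. Then there is $B'\subseteq B$ with*

$$
|B'|=O_d\Big(\big((m+1)\log T\big)^{d+1}\;\xi^{-1}\Big(\frac F{\xi\varepsilon}\Big)^{(d-2)/2}\Big)
$$

*such that $f_{B'}(w)\ge(1-\xi)f_B(w)$ for every $w\in W(G)$ with $\varepsilon/8\le f_B(w)\le\varepsilon$.*

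*Proof.* Write $W=W(G)$ and $f=f_B$.

*Step 1: pieces.* For $v\in G$, the function $a_v(w)=\langle w,v\rangle+2s$ takes values in $[s,2\sqrt d+4]$ on $W$. Partition $W$ according to the integers $\lfloor\log_2a_v(w)\rfloor$, $v\in G$. The classes are convex and are cut out by $O_d(m\log T)$ hyperplanes, so there are $O_d(((m+1)\log T)^d)$ of them.

Consider also the $O_d(\log T)$ hyperplanes $w_j=\pm2^{-i}$, where $j\le d$ and $i$ is an integer with $\varepsilon/(32\sqrt d)\le2^{-i}\le1$. A *piece* is the closure of a nonempty intersection of a class with one of these hyperplanes. Each piece is compact and convex, has dimension at most $d-1$, and lies in $W$.

Fix a piece $C$ and put $D=\frac12(C-C)$. On $C$, each $a_v$ ranges within an interval $[A,2A]$ with $A>0$. For $w\in C$ and $x\in D$ we thus have $a_v(w+x)\ge A/2>0$ and $\|w+x\|_\infty\le2$. Hence $C+D\subseteq2W$, and by homogeneity

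$$
f\le2F\quad\text{on }C+D.\tag{5}
$$

*Step 2: one level on one piece.* Put $\nu=\xi\varepsilon/32$ and $\delta=\nu/(4F)$, and fix $\lambda\ge0$. We select $O_d(\delta^{-(d-2)/2})$ products of $B$ such that

$$
w\in C,\ f(w)\ge\lambda+\nu\quad\Longrightarrow\quad\langle w,y-b\rangle>\lambda\ \text{ for some selected }y.\tag{6}
$$

Let $K=\{w\in C:f(w)\le\lambda\}$. We first cover $\{w\in C:f(w)\ge\lambda+\nu\}$ by $O_d(\delta^{-(d-2)/2})$ convex sets $C_i\subseteq C\setminus K$. If $K$ is empty, $C$ itself suffices. If $K=C$, no set is needed.

Otherwise $C$ has dimension $q$ with $1\le q\le d-1$. For $w\in K$ and $x\in D$, convexity and (5) give

$$
f(w+\delta x)\le(1-\delta)f(w)+\delta f(w+x)\le\lambda+\nu/2.
$$

By John's theorem, the affine hull of $C$ has a Euclidean structure whose unit ball $U$ satisfies $U\subseteq D\subseteq\sqrt q\,U$. In this structure $K$ has diameter at most $2\sqrt q$. Dudley's theorem gives $O_d(\delta^{-(d-2)/2})$ halfspaces $H_i\supseteq K$ of the affine hull whose intersection lies in $K+\delta D$. On that intersection $f\le\lambda+\nu/2$, so the sets $C_i=C\setminus H_i$ form the required cover.

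For each $i$, the set $C_i$ and the finitely many sets $\{w:\langle w,y-b\rangle\le\lambda\}$, $y\in B$, have no common point. Apply Helly's theorem in the affine hull of $C$. It yields at most $d$ products such that, at every point of $C_i$, one of them has $\langle w,y-b\rangle>\lambda$. Selecting these for all $i$ proves (6).

*Step 3: all levels.* Let $B'$ collect the selected products over all pieces and all levels $\lambda\in\{0,\nu,2\nu,\dots\}\cap[0,\varepsilon]$. There are $O(1/\xi)$ levels, which gives the size bound.

Take $w\in W$ with $\varepsilon/8\le f(w)\le\varepsilon$. Since $f(w)\le2\sqrt d\,\|w\|_\infty$, we have $\|w\|_\infty\ge\varepsilon/(16\sqrt d)$. Choose $t\in(\frac12,1]$ so that $\|tw\|_\infty$ is a power of two. The set $W$ is convex and contains $0$, so $tw\in W$, and $tw$ lies in a piece. Also $\varepsilon/16\le f(tw)\le\varepsilon$.

Let $\lambda$ be the largest level with $\lambda+\nu\le f(tw)$. By (6),

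$$
f_{B'}(tw)>\lambda>f(tw)-2\nu\ge(1-\xi)f(tw).
$$

Dividing by $t$ completes the proof. ∎

**The strategy.** Set

$$
p=\max\Big\{4,\frac{d-2}2\Big\},\qquad\Lambda=T^{\frac{2(p-1)}{3p}}=T^{1-e(d)},\qquad L=\lceil\log_2T\rceil+2,\qquad\xi=\frac1{4L}.
$$

Here $\Lambda\ge\sqrt T$ is the target cumulative regret. We write $\mathrm{Thin}$ for the selection of Lemma 6.

> **Algorithm 1.** Elicitation from discerning users.
>
> 1. Choose any $b\in\mathcal Y$ and set $\varepsilon\gets2$.
> 2. While $\varepsilon>\Lambda/T$, run a *phase*:
>    - Set $B\gets\mathcal Y$.
>    - For $h=2,1,\frac12,\dots,\varepsilon$, run a *stage*:
>      - Set $s\gets\max\{\varepsilon,\sqrt{h/\Lambda}\}$ and $(S,G)\gets\mathrm{Sieve}(B,s)$.
>      - Add $b-z$ to $G$ for every $z\in S$.
>      - Set $B\gets\{b\}\cup\mathrm{Thin}(B)$, using $G,s,\varepsilon,\xi$ and $F=(4n+1)s$.
>      - *Screen:* for each $y\in B\setminus\{b\}$, run $\mathrm{Duel}(b,y,h/2)$ and delete $y$ if $b$ beats it.
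>    - Set $b\gets\mathrm{Pick}(B,\varepsilon/4)$ and $\varepsilon\gets\varepsilon/2$.
> 3. Show $b$ in all remaining iterations.

If a sieve leaves a product uncovered, or Pick finds no unbeaten product, the algorithm continues arbitrarily.

**Theorem 7.** *For every space and every $c$-discerning user, Algorithm 1 shows at most two products at a time and has*

$$
\mathbb E[\mathrm{REG}^T]=\tilde O\big(T^{-e(d)}\big).
$$

*A second pairwise algorithm has $\mathbb E[\mathrm{REG}^T]=O\big(c^{-2}d^4\log^5(dT)\,T^{-1/3}\big)$, with an absolute constant.*

*Proof.* There are at most $L$ phases, each with at most $L$ stages. With probability at least $1-1/T-L^2/T^2$, all duels are accurate and all sieves cover their lists. The complementary event contributes $O(1/T)$ to the expected average regret, so we disregard it.

*Accuracy.* We show by induction that $b$ has regret at most $\varepsilon$ at the start of each phase. This holds for $\varepsilon=2$.

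Within a phase, $u^*(b)-u^*(z)\ge-\varepsilon\ge-s$ for all $z$, so the added constraints keep $w^*$ in $W(G)$. Together with coverage, they give $f_B\le(4n+1)s$ on $W(G)$. Lemma 6 therefore applies. Since $|G|=O(n^2I)=\tilde O(1)$, it leaves

$$
|B|=\tilde O\big((s/\varepsilon)^p\big).\tag{7}
$$

Let $\Gamma=f_{\mathcal Y}(w^*)\le\varepsilon$ be the regret of $b$. Screening deletes only products worse than $b$, so it does not change $f_B(w^*)$. If $\Gamma\ge\varepsilon/4$, induction on the stages and Lemma 6 show that, after $j\le L$ stages,

$$
\varepsilon\ge f_B(w^*)\ge(1-\xi)^j\,\Gamma\ge\tfrac34\Gamma\ge\varepsilon/8.
$$

The final list then contains a product of regret at most $\varepsilon/4$. If $\Gamma<\varepsilon/4$, then $b$ is such a product. In both cases Pick returns a product of regret at most $\varepsilon/2$.

*Cost of sieving.* At the start of stage $h$, every $y\in B$ has $u^*(y)\ge u^*(b)-h$. This is trivial for $h=2$, and for later stages it follows from (4) and the previous screening. Each product in $B$ thus has regret at most $h+\varepsilon\le2h$. The sieve takes $\tilde O(s^{-2})$ iterations, so it costs $\tilde O(h/s^2)=\tilde O(\Lambda)$.

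*Cost of screening.* Every screening query contains $b$ and costs at most $\varepsilon$. By (7), the total for a stage is

$$
\tilde O\big(\varepsilon\,(s/\varepsilon)^p\,h^{-2}\big).
$$

If $s=\varepsilon$, the expression inside is at most $1/\varepsilon\le T/\Lambda\le\Lambda$. Otherwise $s=\sqrt{h/\Lambda}$. Using $p\ge4$, $h\le2$ and $\varepsilon>\Lambda/T$, the expression is then

$$
\varepsilon^{1-p}\,\Lambda^{-p/2}\,h^{p/2-2}\le2^{p/2}\,T^{p-1}\Lambda^{1-3p/2}=2^{p/2}\Lambda.\tag{8}
$$

*Remaining cost.* In the last stage, $h=\varepsilon>\Lambda/T\ge1/\Lambda$, so $s=\varepsilon$ and $|B|=\tilde O(1)$. Pick then takes $\tilde O(\varepsilon^{-2})$ iterations of regret at most $2\varepsilon$, for a cost of $\tilde O(\Lambda)$. After the last phase, $b$ has regret at most $\Lambda/T$. Summing over all stages and phases gives cumulative regret $\tilde O(\Lambda)$, which is the first claim.

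*The second algorithm.* With $s=T^{-1/3}$, run $\mathrm{Sieve}(\mathcal Y,s)$ and then $\mathrm{Pick}(S,s)$, and show the result from then on. Since $|S|\le4nI=O(d^2\log^2(dT))$, the duels take $O(c^{-2}d^4\log^5(dT)\,T^{2/3})$ iterations. Except with probability $O(1/T)$, the duels are accurate and the optimal product is covered. The result then has regret at most $(4n+1)s$. ∎

Theorems 3 and 7, together with Lemma 1, give the minimax rate.

**Corollary 8.** *Fix $d\ge2$, $k\ge2$ and $c\in(0,\frac16]$. Let $\mathcal U$ be any class of $c$-discerning users that contains the sharpened users, for example the reasonable $c$-discerning users. Then, without contexts and with sets of at most $k$ products,*

$$
\sup_{\mathcal Y}\ \inf_{\text{algorithms}}\ \sup_{\mathcal U}\ \mathbb E[\mathrm{REG}^T]
$$

*is at least $\Omega(T^{-e(d)})$ and at most $\tilde O(T^{-e(d)})$ as $T\to\infty$.*

**Why ten features.** A regret budget $\Lambda$ lets us sieve the products within $h$ of the incumbent to tolerance $\sqrt{h/\Lambda}$. The number of challengers that remain scales as $h^{(d-2)/4}$, and screening each takes about $h^{-2}$ queries. The product is $h^{(d-10)/4}$. Below ten features, near-ties dominate the cost, as in ordinary bandit problems. Above ten, the cost is dominated by the many products that the user rejects quickly, which are the ones used in Lemma 2.

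**The role of $k$.** Larger query sets of any fixed size do not improve the exponent, since pairs already attain it. On the Boolean space, the bound $T^{-1/3}/16$ holds for every $k\le e^{(d-1)/8}/(4T)$.

## Conclusion

We determined the minimax regret of context-free choice-based elicitation, up to logarithms and for fixed $d$ and $k$, when the Plackett–Luce model is only a lower bound on the user's accuracy. The rate $1/\sqrt T$ is attainable with at most ten features. With more, the best exponent is $(d+2)/(3d-6)$, and no query strategy or update rule improves on it.

Three questions remain open. Our algorithms enumerate a net of the space, and we do not know whether a solver-based strategy achieves the same rates efficiently. We have not determined the optimal dependence on $k$. Finally, adversarial contexts may move the threshold to a lower dimension.
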